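# Online matching on sparse stochastic block models with hidden classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of online matching on the sparse stochastic block model (SBM) let the algorithm read the class of each offline node. We study the problem when classes are hidden and each arrival reveals all its edges, and we compare with the best online policy. We prove that a sampler for the posterior law of the classes suffices to come within $\varepsilon N$ of this optimum in polynomial time, for $N$ offline nodes and any fixed $\varepsilon>0$. Given a simulator, the result extends to any arrival process whose edges are conditionally independent with probabilities $O(1/N)$, however these probabilities are correlated over time. Conversely, efficient near-optimal policies for all SBMs with partly hidden classes would give efficient, nearly Bayes-optimal semi-supervised community detection. Finally, under the boundary irrelevance condition from the study of belief propagation, linear-time policies approach the optimum without a sampler and without knowing the connection probabilities.

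## Introduction

In online bipartite matching, $N$ offline nodes are available from the start and requests arrive one by one. Each request reveals its neighbors and must be matched at once or lost [13]. Advertising and labor platforms have motivated the study of random inputs, and the SBM is a standard way to give such inputs a structure: each node has a class, and the probability of an edge depends on the classes of its endpoints.

Cherifa, Calauzènes and Perchet [7] study this problem in the sparse regime and derive fluid limits for several natural policies. They motivate the model by *latent* classes, but their policies choose a class and then a node in it, so the offline classes must be known. The same assumption underlies the optimal dynamic program of Brandenberger et al. [5], whose state is the number of free nodes in each class.

Once the classes are hidden, this state is no longer available. Every edge carries information about them, and the value of keeping a node free depends on what may later be learned about it. The state becomes the entire observed graph together with the free set. A policy therefore faces an inference problem and a planning problem with exponentially many states. We show that, up to $\varepsilon N$ matches, only the inference can be hard.

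Our contributions cover two settings.

- **When the connection probabilities are known:**
  - We introduce the policy Forecast. With $O(N)$ calls to an exact posterior sampler, it comes within $\varepsilon N$ of the best online policy on every sparse SBM, whatever the number of classes. The guarantee holds for all sparse, conditionally independent arrivals that can be simulated (Theorem 1).
  - Some inference is unavoidable. For each SBM there is a second one on which near-optimal matching yields a nearly Bayes-optimal ranking of the nodes of the first, given a sample of disclosed nodes (Theorem 2).
  - Under boundary irrelevance, the normalized optimum converges, and policies that inspect only a bounded neighborhood of each arrival approach it (Theorem 3).
- **When the connection probabilities are unknown:** under the same condition, a family of linear-time explore-then-commit policies approaches the optimum with no knowledge of the classes, their number or their affinities (Theorem 4).

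The constant in Theorem 1 is a tower of exponentials, and Theorems 3 and 4 give no rate. These results describe what is computationally possible and are not meant as practical algorithms.

### Related works

Optimal policies are known for Erdős–Rényi graphs [16], for Chung–Lu graphs with known expected degrees [1], and for SBMs with a fixed number of visible classes [5]. Against the offline optimum, the best ratio for a known i.i.d. law is $1-e^{1-e}$, and it drops strictly when the law is unknown [9]. Ranking and its variants need no classes and guarantee about $0.70$ [15, 20].

The online optimum is hard to approximate in general [19], even for unweighted i.i.d. arrivals of degree two [22], so Theorem 1 needs some restriction such as small edge probabilities. The closest work on correlated arrivals is that of Cetin, Chen and Goldberg [6]. They use a simulator to solve the linear relaxation, whose rounding costs a constant factor for matching. The relaxation remains too generous on sparse graphs. After requests $\{1,2\}$ and $\{3,4\}$ are served, a fractional policy can fully serve any of the four cross pairs, while an integral policy fails on one. To our knowledge, Theorem 1 is the first approximation scheme for the integral problem with hidden classes or general correlations.

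Our proofs borrow several ideas. Lemma 3 adapts the pinning lemma [17, 21] to a filtration. Comparing sets through random slices of a bounded array comes from algorithms for dense problems [3, 10]. The planning step is sparse sampling [14]. Boundary irrelevance and its link with local inference come from [2, 12, 18].

## 1 Model

**Sparse models.** Fix $a\ge1$ and $\alpha>0$. The offline nodes are $[N]$ and there are $T\le\alpha N$ arrivals. At time $t$, nature draws a hidden vector $p_t\in[0,a/N]^N$ and a visible signal $\ell_t$ from a finite alphabet. Both may depend arbitrarily on nature's earlier draws. Given all of this, each node $n$ belongs to the neighborhood $E_t$ independently with probability $p_t(n)$. We call this an *$(a,\alpha)$-sparse model*, and we call the collection of nature's draws the *trajectory*.

A policy observes the history $H_t=(\ell_s,E_s)_{s\le t}$, including edges to nodes already matched. It may then match $t$ to a free node of $E_t$. Its decisions do not affect the trajectory. We write $M$ for the final matching size. We write $\mathrm{OPT}$ for the maximum of $\mathbb E M$ over online policies that know the law of the model and have unlimited computing power.

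A *simulator* takes a possible value of $H_t$ and a time $\tau>t$. It returns a sample of $(H_{\tau-1},p_\tau,\ell_\tau)$ conditioned on $H_t$. Arithmetic operations and biased coin flips have unit cost.

**Latent SBMs.** The offline nodes are split into visible groups, with $b_iN+O(1)$ nodes in group $i$. Each node $n$ of group $i$ independently draws a hidden class $c(n)\in[C]$ from a law $\mu_i$. Each of the $T=\lfloor\alpha N\rfloor$ arrivals independently draws a hidden class $d(t)\in[D]$ from a law $\nu$, and its signal is a function of $d(t)$. Finally,
$$p_t(n)=a_{c(n),d(t)}/N,\qquad 0\le a_{c,d}\le a .$$
We denote these parameters by $\theta$, and the graph at time $t$ by $G_t$. With one group and a constant signal, all classes are hidden. When groups and signals determine the classes, all are visible.

A *posterior sampler* draws $(c(n))_{n\le N}$ from its conditional law given $H_t$. One such draw implements a simulator call, because later arrivals are independent given the offline classes.

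## 2 Known compatibility probabilities

### 2.1 A warm-up: table policies

We first remove short-range conflicts. Set
$$\Delta=\lceil 4a\alpha/\varepsilon\rceil,\qquad K=\lceil 4a^2\alpha^2/\varepsilon\rceil ,$$
and divide time into *epochs* $I_k=\{t:\lceil Kt/T\rceil=k\}$. If $|E_t|\le\Delta$, the *list* $e_t$ consists of the nodes of $E_t$ that have had no earlier edge in the current epoch. Otherwise $e_t$ is empty. Each list is put in uniformly random order, and we regard this order as part of the history.

A *pruned* policy takes an action $J_t\in\{0,\dots,|e_t|\}$. Action $j\ge1$ matches $t$ to $e_t(j)$, and action $0$ rejects $t$. Pruning costs at most $\varepsilon N/2$ (Lemma 1). The lists of an epoch are disjoint. So if $A$ is the free set at the start of the epoch, the feasible actions are determined by the *pattern*
$$\phi_t(A)=\big(\mathbf 1_A(e_t(j))\big)_{j\le|e_t|}.$$

A *coloring* of an epoch assigns to each arrival a color $\chi_t$ in a finite set $X$. The color is drawn from a law depending on $H_t$, with fresh randomness, and it records the length of the list, written $|\chi_t|=|e_t|$. A *table* gives, for each color and pattern, a distribution over feasible actions whose entries are multiples of $1/L$.

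A *table policy* divides the epoch into $L$ *blocks* according to $\lceil KLt/T\rceil$. It selects a table at the start of each block and follows it throughout the block. The set $X$ and the integer $L$ may vary with the epoch but not with $N$. Such a policy makes only a bounded number of choices, each from a bounded menu.

### 2.2 Forecast

The difficulty is to find colors for which table policies lose almost nothing. We construct them backwards in time.

At the end of epoch $k$, we compare two free sets by counting their elements in a random set $W_k$, called a *test*. After the last epoch only the size matters, so $W_K=[N]$. Earlier tests depend on the future and on hidden variables. The color of an arrival consists of a bounded number of simulated forecasts of two things: which nodes of its list lie in $W_k$, and which nodes of a few *pinned* lists do. The test $W_{k-1}$ then detects whether two free sets would offer different choices to arrivals of some color. Appendix A gives the exact definitions.

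> **Algorithm 1: Forecast**
> 1. Draw the pinned times of every epoch.
> 2. At the start of each block, estimate the value of each table by nested simulation from the current history and free set. Select the best table.
> 3. For each arrival of the block, form its list and draw its color. Draw its action from the selected table.

**Theorem 1.** *For all $a\ge1$ and $\alpha,\varepsilon>0$ there is a constant $f=f(a,\alpha,\varepsilon)$ with the following property. On every $(a,\alpha)$-sparse model with $N\ge f$, Forecast satisfies*
$$\mathbb E M\ge \mathrm{OPT}-\varepsilon N ,$$
*using at most $fN$ simulator calls and $fN^3$ other operations.*

On a latent SBM, the simulator calls are calls to a posterior sampler, and $f$ does not depend on $C$ or $D$. If the classes of the arrivals are visible, the posterior of the offline classes is an explicit product measure. In that case Forecast runs in polynomial time with no oracle, even if $C$ and $D$ grow with $N$.

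### 2.3 Community detection is necessary

Fix a latent SBM $\theta$, a set of classes $\mathcal S\subseteq[C]$ and $\eta\in(0,1)$. Let $\mathcal N_{\mathcal S}$ be the set of offline nodes with class in $\mathcal S$. For $x\in(0,1]$, the data $\mathcal D_x$ consist of $H_{\lfloor xT\rfloor}$ and a disclosed set, which contains each node of $\mathcal N_{\mathcal S}$ independently with probability $x\eta$.

A *ranking rule* receives the data and a uniformly random pair of offline nodes, and returns one of the two. Its risk is the probability that the returned node lies in $\mathcal N_{\mathcal S}$. Let $r_N(x)$ be the least risk achievable from $\mathcal D_x$ with unlimited computation.

**Theorem 2.** *For all $\theta,\mathcal S,\eta$ and $\delta\in(0,1)$, there are a latent SBM $\theta'$ and $\varepsilon>0$ such that the following holds. Suppose a polynomial-time policy achieves $\mathbb EM\ge\mathrm{OPT}-\varepsilon N'$ on $\theta'$ for all large sizes $N'$. Then a polynomial-time ranking rule using $\mathcal D_1$ has risk at most $r_N(1-\delta)+\delta$ for all large $N$.*

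Sparse block models are conjectured to have phases in which efficient inference stays far from Bayes-optimal, even with a small fraction of disclosed classes [8, 23]. If such a gap exists for this ranking task, the sampler cannot be removed from Theorem 1. We do not prove that conjecture.

### 2.4 Local policies

We now give a condition under which the sampler is not needed. Seen from a random arrival, $G_{\lfloor xT\rfloor}$ converges to a multi-type Poisson branching tree:

- an online node of class $d$ has $\mathrm{Poi}(b_i\mu_i(c)a_{c,d})$ children of group $i$ and class $c$;
- an offline node of class $c$ has $\mathrm{Poi}(x\alpha\nu(d)a_{c,d})$ children of class $d$.

Let $B_R$ be the ball of radius $R$ around the root, marked with groups and signals only. Let $\sigma_{\le r}$ be the classes up to depth $r$, and $\sigma_R$ the classes at depth $R$. Define
$$\zeta_{r,R}(x)=\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(\sigma_{\le r}\mid B_R,\sigma_R),\ \mathrm{Law}(\sigma_{\le r}\mid B_R)\big).$$
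We say that $\theta$ satisfies *boundary irrelevance* if $\zeta_{r,R}(x)\to0$ as $R\to\infty$, for every $r$ and almost every $x\in(0,1)$.

**Proposition 1.** *Boundary irrelevance holds if the classes of one side are visible. It also holds if $a_{c,d}=u_cu'_d\psi_{c,d}$ with $u_c,u'_d\ge0$, $\psi_{c,d}\in[1-\gamma,1]$, $\gamma\in[0,1]$ and $\gamma^2a^2\alpha<1$.*

The second case covers all Chung–Lu block models with hidden weights on both sides, and small multiplicative perturbations of them.

The *stamp* of arrival $s$ at resolution $\Lambda$ is $\lceil\Lambda s/T\rceil$. A *local coloring* has three integer parameters $R\ge2$, $\Lambda$ and $Q$, where $K$ divides $\Lambda$. Its color records $|e_t|$ and the isomorphism type of the radius-$R$ ball around $t$ in $G_t$. The ball is marked with groups, signals, stamps and the order of $e_t$. A ball with more than $Q$ nodes is replaced by a default symbol.

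A *local policy* is a table policy with local colorings and a sequence of tables fixed in advance. It runs in time linear in the size of the graph.

**Theorem 3.** *Let $\theta$ be a fixed latent SBM satisfying boundary irrelevance. Then $\mathrm{OPT}/N$ converges to a limit $V(\theta)$. For every $\varepsilon>0$, some local policy satisfies $\lim_N\mathbb EM/N\ge V(\theta)-\varepsilon$.*

## 3 Unknown compatibility probabilities

The policy now knows only $\alpha$, the groups and the signal alphabet. It does not know $C$, $D$, $\mu_i$, $\nu$ or $a_{c,d}$. It still observes all edges, so this setting differs from the bandit feedback of [7].

### 3.1 ETC-Local

The parameters need not be identifiable. However, the value of a local policy depends only on the law of the visible tree, and any initial fraction of the arrivals determines that law. Enumerate all local policies as $\pi_1,\pi_2,\dots$. Let $\Theta_j$ be the set of models with the given visible data, at most $j$ classes per side and affinities at most $j$.

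> **Algorithm 2: ETC-Local($j$)**
> 1. Observe the first $\lfloor T/j\rfloor$ arrivals without matching them.
> 2. Measure the frequencies of a fixed finite list of visible balls. Take the model $\hat\theta$ that fits them best in a fixed finite net of $\Theta_j$.
> 3. Among $\pi_1,\dots,\pi_j$, select the policy with the best limiting value under $\hat\theta$.
> 4. Replay it virtually on the observed arrivals, then follow its decisions.

Appendix D specifies the list and the net. For fixed $j$, the running time is linear.

### 3.2 Regret

The benchmark is the best online policy that knows $\theta$ but does not see the hidden classes.

**Theorem 4.** *For every fixed latent SBM satisfying boundary irrelevance, the matching size $M_j$ of ETC-Local($j$) satisfies*
$$\lim_{j\to\infty}\ \limsup_{N\to\infty}\ \frac{\mathrm{OPT}-\mathbb EM_j}{N}=0 .$$

## 4 Conclusion

On sparse SBMs, posterior sampling suffices for near-optimal online matching, and near-optimal matching on all such models requires near-optimal inference. The two statements do not quite meet: Theorem 1 uses exact samples, while Theorem 2 produces only a ranking. It remains open whether posterior marginals always suffice, and whether the dependence on $\varepsilon$ can be made elementary. Our method also does not cover feedback that depends on the policy's decisions.

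## A Proof of Theorem 1

The argument has four steps.

- We replace the optimal policy by a pruned *reference* policy (Lemma 1).
- We show that a table policy can reproduce the reference's counts of colors and actions over an epoch (Lemma 2).
- We construct colors for which these counts determine the effect of the epoch on a given test (Lemma 3), and we chain the epochs (Lemma 4).
- We show how to draw the colors (Lemma 5) and choose the tables.

We may assume $T>\varepsilon N$, so that all blocks are nonempty for large $N$.

**Lemma 1.** *Some deterministic pruned policy has expected size at least $\mathrm{OPT}-\varepsilon N/2$.*

*Proof.* Simulate a deterministic optimal policy and keep only its matches that lie in the lists. By Markov's inequality, the expected number of arrivals of degree above $\Delta$ is at most $Ta/\Delta\le\varepsilon N/4$. Each arrival has at most $T/K$ predecessors in its epoch, and $\mathbb P(n\in E_s\cap E_t)\le(a/N)^2$ for $s\neq t$. The expected number of repeated edges is thus at most $T^2a^2/(KN)\le\varepsilon N/4$. ∎

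Fix this reference policy. Let $J_t$ be its actions and $A_k$ its free set after epoch $k$. Write $J'_t$ and $A'_k$ for those of a table policy run on the same trajectory, and set
$$u_k=\mathbf 1_{A_k}-\mathbf 1_{A'_k}.$$

A *test* is a random vector $W\in\{0,1\}^N$ generated from the trajectory with fresh randomness. The pins introduced below are drawn at time $0$, independently of the trajectory. Colors and tests may depend on them, and they are implicitly included in every conditioning.

Let $\mathcal G_t$ be generated by $H_t$ and by the colors and coins used up to time $t$. Since these colors and coins use only $H_t$ and fresh randomness,
$$\text{given }H_t,\ \ \mathcal G_t\text{ is independent of the trajectory and the tests.}\tag{1}$$

Fix an epoch $I=I_k$ and a coloring. For $\chi\in X$ and $v\in[N]^{|\chi|}$, let
$$F_{t,\chi}(v)=(N/a)^{|\chi|}\,\mathbb P(e_t=v,\ \chi_t=\chi\mid H_{t-1},p_t,\ell_t).$$
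Sparsity gives $0\le F_{t,\chi}\le1$. Draw $\tau\in I$, $\chi\in X$, $i\in[\Delta]$ and $v\in[N]^\Delta$ uniformly and independently. The *slice* of the coloring is the random vector
$$w(n)=F_{\tau,\chi}(v_1,\dots,v_{i-1},n,v_{i+1},\dots,v_{|\chi|}),$$
with $w=0$ if $i>|\chi|$.

For $j\ge1$, let $Y(\chi,j)$ count the times $t\in I$ with $(\chi_t,J_t)=(\chi,j)$. Define $Y'$ in the same way from $J'_t$.

**Lemma 2 (imitation).** *Let $\Gamma=2(1+\alpha)\Delta^2a^\Delta|X|$ and $N\ge L$. Whatever the table policy did earlier, its tables in epoch $k$ can be chosen so that*
$$\mathbb E\|Y-Y'\|_1\le\Gamma\big(NL^{-1/2}+\mathbb E|\langle w,u_{k-1}\rangle|\big).$$

*Proof.* Write $A,A',u$ for $A_{k-1},A'_{k-1},u_{k-1}$. For a block $B$ starting just after time $b$, put
$$m_B(\chi,\phi)=\sum_{t\in B}\mathbb P(\chi_t=\chi,\ \phi_t(A)=\phi\mid\mathcal G_b),$$
and define $m'_B$ with $A'$ in place of $A$. For $j\ge1$ let
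$$q_B(j\mid\chi,\phi)=\frac{1}{m_B(\chi,\phi)}\sum_{t\in B}\mathbb P(\chi_t=\chi,\ \phi_t(A)=\phi,\ J_t=j\mid\mathcal G_b),$$
with $0/0=0$. This vanishes unless $j$ is feasible for $\phi$. Round these numbers down to multiples of $1/L$ and give the remaining mass to action $0$. This is the table for $B$. By (1), it depends only on $H_b$ and the pins.

Fix $(\chi,j)$, and let $Z_B$ be the contribution of $B$ to $Y(\chi,j)-Y'(\chi,j)$. The variables $Z_B-\mathbb E[Z_B\mid\mathcal G_b]$ are martingale differences, and $|Z_B|\le|B|\le(1+\alpha)N/L$. Their sum therefore has expected absolute value at most $(1+\alpha)NL^{-1/2}$. By the choice of the table,
$$|\mathbb E[Z_B\mid\mathcal G_b]|\le |B|/L+\sum_\phi|m_B(\chi,\phi)-m'_B(\chi,\phi)|.\tag{2}$$

To bound the last sum, we condition further. With $v$ uniform,
$$\mathbb P(\chi_t=\chi,\ \phi_t(A)=\phi\mid\mathcal G_{t-1},p_t,\ell_t)=a^{|\chi|}\,\mathbb E_v\Big[F_{t,\chi}(v)\prod_{i\le|\chi|}\mathbf 1\{\mathbf 1_A(v_i)=\phi_i\}\Big].$$
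Replace $A$ by $A'$ one coordinate at a time. The $i$-th replacement changes the $i$-th indicator by $\pm u(v_i)$. Averaging over $v_i$ gives $\pm\langle w_{t,\chi,i,v},u\rangle/N$, where the subscripts are the indices of the slice.

Now take absolute values and sum over $\phi$. The other indicators sum to one, and $\phi_i$ has two values. By Jensen's inequality,
$$\sum_B\sum_{\chi,\phi}\mathbb E|m_B-m'_B|\le\frac{2a^\Delta}{N}\sum_{t,\chi,i}\mathbb E|\langle w_{t,\chi,i,v},u\rangle|\le2a^\Delta\alpha|X|\Delta\,\mathbb E|\langle w,u\rangle| .$$
Summing (2) and the martingale bound over $\chi\in X$ and $j\le\Delta$ proves the lemma. ∎

Given a test $W$, set $\xi_t(j)=W(e_t(j))$ for $1\le j\le|e_t|$, and $\xi_t(j)=0$ otherwise. We view $\xi_t$ as an element of $\{0,1\}^\Delta$. A coloring *$\eta$-predicts* $W$ if there is a possibly random function $g$, with values in $[0,1]$ and $g(\cdot,0)=0$, such that every sequence of $\mathcal G_t$-measurable actions $J_t$ satisfies
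$$\mathbb E\Big|\sum_{t\in I}\big(\xi_t(J_t)-g(\chi_t,J_t)\big)\Big|\le\eta N .$$

For the two policies we have the identity
$$\langle W,u_k\rangle=\langle W,u_{k-1}\rangle-\sum_{t\in I}\xi_t(J_t)+\sum_{t\in I}\xi_t(J'_t).$$
Their sums of $g$ differ by at most $\|Y-Y'\|_1$. So if the coloring $\eta$-predicts $W$, the tables of Lemma 2 give
$$\mathbb E|\langle W,u_k\rangle|\le\mathbb E|\langle W,u_{k-1}\rangle|+2\eta N+\Gamma\big(NL^{-1/2}+\mathbb E|\langle w,u_{k-1}\rangle|\big).\tag{3}$$

We next define the colors used by Forecast. Given integers $m$ and $S$, draw $l$ uniformly from $\{0,\dots,m-1\}$ and *pins* $t_1,\dots,t_l$ independently and uniformly from $I$. Let $Z=(\xi_{t_1},\dots,\xi_{t_l})$, padded with zeros to length $m$. The color $\chi_t$ consists of $|e_t|$ and $S$ independent samples from the law of $(Z,\xi_t)$ given $H_t$. Thus $|X|\le(\Delta+1)2^{\Delta(m+1)S}$.

**Lemma 3 (online pinning).** *For every $\eta>0$ there are $m$, $S$ and $N_0$, depending only on $\eta,\alpha,\Delta$, such that for $N\ge N_0$ this coloring $\eta$-predicts $W$. This holds for every test $W$ generated independently of the pins of this epoch.*

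*Proof.* Let $\bar\xi_t=\mathbb E[\xi_t\mid H_t,Z]$ and $U_t=\xi_t(J_t)-\bar\xi_t(J_t)$. For $s<t$, both $U_s$ and $J_t$ are measurable with respect to $(\mathcal G_t,Z,\xi_s)$, and $|U_s|\le1$. By (1),
$$|\mathbb E\,U_sU_t|\le\mathbb E\big\|\mathbb E[\xi_t\mid H_t,Z,\xi_s]-\bar\xi_t\big\|_2 .$$

Fix $t$ and average the right side over all $s\in I$. Then $s$ plays the role of the pin $t_{l+1}$. For any sequence of pins,
$$l\mapsto\mathbb E[\xi_t\mid H_t,\xi_{t_1},\dots,\xi_{t_l}]$$
is a martingale in $[0,1]^\Delta$, so its expected squared increments sum to at most $\Delta$. Since $l$ is uniform, the average is at most $\sqrt{\Delta/m}$. Hence
$$\mathbb E\Big(\sum_{t\in I}U_t\Big)^2\le T+2T^2\sqrt{\Delta/m}.\tag{4}$$

Let $g(\chi,\cdot)$ be the mean of the second components of those samples in $\chi$ whose first component equals the realized $Z$. Set $g=0$ if there is no such sample. Condition on $H_t$ and on $Z=z$, and let $P_z=\mathbb P(Z=z\mid H_t)$. The number $n_z$ of retained samples is $\mathrm{Bin}(S,P_z)$. Given $n_z$, each coordinate of $g(\chi_t,\cdot)-\bar\xi_t$ has mean square at most $1/(n_z+1)$. Also $\mathbb E[1/(n_z+1)]\le1/(SP_z)$. Summing over the at most $2^{\Delta m}$ values of $z$ gives
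$$\mathbb E\|g(\chi_t,\cdot)-\bar\xi_t\|_2^2\le\Delta2^{\Delta m}/S.\tag{5}$$

By (4) and (5), it suffices to take $m$, then $S$, then $N$ large. ∎

We now fix all parameters, starting from the last epoch. Set $W_K=\mathbf 1$ and $\delta_K=\varepsilon/4$. For $k=K,\dots,1$:

1. Color epoch $k$ by Lemma 3, with test $W_k$, new pins and $\eta=\delta_k/5$. Let $w_k$ be the slice and $\Gamma_k$ the constant of Lemma 2.
2. Set $L_k=\lceil(5\Gamma_k/\delta_k)^2\rceil$ and $\delta_{k-1}=\delta_k/(10\Gamma_k)$.
3. With probability $1/2$, let $W_{k-1}=W_k$. Otherwise draw its coordinates independently, with $W_{k-1}(n)\sim\mathrm{Bernoulli}(w_k(n))$.

All numerical parameters depend only on $a,\alpha,\varepsilon$. The test $W_k$ involves only the pins of later epochs, as Lemma 3 requires.

**Lemma 4.** *For large $N$, some table policy with these colorings has expected size at least $\mathrm{OPT}-3\varepsilon N/4$.*

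*Proof.* Use the tables of Lemma 2. We show by induction that $\mathbb E|\langle W_k,u_k\rangle|\le\delta_kN$. This holds for $k=0$ because $u_0=0$. By step 3 and Jensen's inequality,
$$\mathbb E|\langle W_k,u_{k-1}\rangle|+\mathbb E|\langle w_k,u_{k-1}\rangle|\le2\,\mathbb E|\langle W_{k-1},u_{k-1}\rangle|\le2\delta_{k-1}N .$$
Since $\Gamma_k\ge1$, inequality (3) gives
$$\mathbb E|\langle W_k,u_k\rangle|\le\big(2\Gamma_k\delta_{k-1}+2\delta_k/5+\delta_k/5\big)N\le\delta_kN .$$
Finally, $|\langle W_K,u_K\rangle|$ is the difference between the two matching sizes. Lemma 1 completes the proof. ∎

**Lemma 5.** *Given the pins and any possible history $H_t$, the color $\chi_t$ can be drawn exactly with a number of simulator calls depending only on $a,\alpha,\varepsilon$.*

*Proof.* We use downward induction on the epoch $k$ of $t$. It suffices to draw one sample of $(Z,\xi_t)$.

Unrolling step 3 shows that $W_k$ is either $\mathbf 1$ or the Bernoulli version of the slice of a later epoch. Draw which case occurs. In the first case, simulate to the end of epoch $k$. In the second, draw the indices $(\tau,\chi,i,v)$ of the slice and call the simulator on $(H_t,\tau)$. This reveals every list of epoch $k$, because $\tau$ lies in a later epoch.

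We need $W_k$ only on $e_t$ and the pinned lists, which contain at most $\Delta m$ nodes. For each such node we must flip one coin of bias $F_{\tau,\chi}(v')$, for a known tuple $v'$. This is done as follows.

- Return $0$ if $v'$ has a repeated entry.
- Return $0$ with probability $1-\prod_h\big(Np_\tau(v'_h)/a\big)$.
- Otherwise, draw a fictitious neighborhood at time $\tau$ that contains the nodes of $v'$, and each other node $n$ independently with probability $p_\tau(n)$. Form its list and draw its color recursively. Return $1$ exactly when the list is $v'$ and the color is $\chi$.

The fictitious neighborhood has the law of $E_\tau$ conditioned to contain $v'$. So the fictitious history has positive probability, and the coin has the required bias. The recursion has depth at most $K$ and bounded branching. ∎

*Proof of Theorem 1.* Given the pins, choosing tables is a Markov decision problem. Its stages are the $h=\sum_kL_k$ blocks, its state is the history with the free set, and its final reward is $M/N\in[0,1]$. Let $q$ bound the number of tables at each stage. Both $h$ and $q$ are constants. A transition can be simulated with one simulator call and at most $T$ colors.

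Estimate the value of each table by averaging the estimated values of $n_0$ simulated successor states. Estimate the value of a state by the maximum over tables, and recurse until the last stage. Let $\mathrm{err}_i$ be the supremum, over states at stage $i$, of the expected largest error among the tables. Then
$$\mathrm{err}_i\le q\big(\mathrm{err}_{i+1}+n_0^{-1/2}\big),\qquad \mathrm{err}_{h+1}=0 .$$
Hence $\mathrm{err}_i\le hq^hn_0^{-1/2}$. Selecting the table with the best fresh estimate loses at most $2\,\mathrm{err}_i$ at stage $i$. A constant $n_0$ therefore makes the total loss at most $\varepsilon/4$. Averaging over the pins and applying Lemma 4 gives $\mathbb EM\ge\mathrm{OPT}-\varepsilon N$.

The policy simulates a bounded number of transitions, so by Lemma 5 it makes $O(N)$ calls. Processing the history returned by a call takes $O(N^2)$ operations. ∎

## B Proof of Theorem 2

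We build $\theta'$ so that good matching decisions avoid $\mathcal N_{\mathcal S}$. We then show that a near-optimal policy makes nearly optimal choices on pairs. Finally, we simulate its input from $\mathcal D_1$.

**The model $\theta'$.** Define $\lambda$ by $1-e^{-\lambda}=\eta$, and put $\beta=\delta^3\eta/544$. Add to the $N$ original offline nodes a visible group of $(\lceil\alpha\rceil+2)N$ *spare* nodes, for a total of $N'$. There are three visible kinds of arrival.

| Kind | Rate | Edges |
|---|---|---|
| original | $\alpha$ | as in $\theta$, and to each spare node with probability $\kappa/N$ |
| probe | $\beta$ | to each non-spare node with probability $1/N$ |
| demand | $\lambda/\rho$ | to each node of $\mathcal N_{\mathcal S}$ with probability $\rho/N$ |

Original arrivals keep their signals. The horizon is $T'=\lfloor(\alpha+\beta+\lambda/\rho)N\rfloor$, and kinds are i.i.d. with probabilities proportional to the rates. Choose $\kappa,\rho,\varepsilon>0$ so that $\alpha e^{-\kappa}$, $\lambda\rho$ and $\varepsilon N'/N$ are each at most $\beta^2$.

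In this appendix, $H_t$ is the history of $\theta'$. Let $\mathcal Y$ be the set of nodes adjacent to some demand during the whole horizon, and let $y_t(n)=\mathbb P(n\in\mathcal Y\mid H_t)$. For a probe $t$ with at least one neighbor, let $n_t$ be the node matched to it, or its smallest neighbor if it is rejected. Let $n_t^*$ minimize $y_t$ over all its neighbors.

**Lemma 6.** *For a policy within $\varepsilon N'$ of $\mathrm{OPT}$ and for large $N$,*
$$\mathbb E\sum_t\big(y_t(n_t)-y_t(n_t^*)\big)\le4\beta^2N,$$
*where the sum runs over probes with at least one neighbor.*

*Proof.* Let $T_o$ be the number of original arrivals. Every matched node is matched to an original arrival, or lies in $\mathcal Y$, or is some $n_t\notin\mathcal Y$. Hence
$$M\le T_o+|\mathcal Y|+\sum_t\mathbf 1\{n_t\notin\mathcal Y\}.\tag{6}$$

Consider the comparison policy that, whenever possible, matches originals to spare nodes, probes to $n_t^*$, and demands to any free neighbor. Its matching covers every $n_t^*$ and every neighbor of a demand of degree one. It therefore attains the right side of (6), with $n_t^*$ in place of $n_t$, up to three losses.

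- Some originals have no free spare neighbor. At least $N$ spare nodes stay free with high probability, so this costs at most $\alpha e^{-\kappa}N+o(N)$ in expectation.
- Some demands have degree at least two. They have at most $(\lambda N/\rho)\rho^2=\lambda\rho N$ edges in expectation.
- Some pairs of probes share a node. There are at most $\beta^2N/2$ such pairs in expectation.

The comparison policy has value at most $\mathrm{OPT}$. Subtracting the two bounds and conditioning each indicator on $H_t$ gives the lemma. ∎

*Proof of Theorem 2.* Let $\mathcal W=\{t:1-2\delta/3\le t/T'\le1-\delta/3\}$. The expected number of probes of degree two in $\mathcal W$ is $(1+o(1))\beta\delta N/(6e)\ge\beta\delta N/17$. Take $t$ uniform in $\mathcal W$ and condition on its being such a probe. The terms in Lemma 6 are nonnegative, so
$$\mathbb E[y_t(n_t)-y_t(n_t^*)]\le68\beta/\delta .$$

Let $P_t(n)=\mathbb P(n\in\mathcal N_{\mathcal S}\mid H_t)$. Let $h_t$ be the probability that a given node of $\mathcal N_{\mathcal S}$ receives a demand edge after time $t$. By concavity of $x\mapsto1-e^{-\lambda x}$, we have $\delta\eta/4\le h_t<1$ for large $N$.

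A node that already has a demand edge satisfies $y_t=P_t=1$. Any other node satisfies $y_t=h_tP_t$. It follows that $n_t^*$ also minimizes $P_t$, and that
$$y_t(n_t)-y_t(n_t^*)\ge h_t\big(P_t(n_t)-P_t(n_t^*)\big).$$
Consequently
$$\mathbb E\,P_t(n_t)\le\mathbb E\,P_t(n_t^*)+\frac{272\beta}{\delta^2\eta}=\mathbb E\,P_t(n_t^*)+\frac\delta2 .\tag{7}$$

The ranking rule draws $t\in\mathcal W$ and the kinds of the first $t-1$ arrivals. With probability $1-o(1)$, the number of originals lies in $[(1-\delta)T,T]$, and the number $k$ of demands satisfies
$$\eta':=1-(1-\rho/N)^k\in[(1-\delta)\eta,\eta].$$
Outside this event the rule answers arbitrarily.

On this event, the rule takes the originals from $\mathcal D_1$ and generates their spare edges and the probes itself. It keeps each disclosed node with probability $\eta'/\eta$. It joins each kept node to the $k$ demands independently with probability $\rho/N$, conditioned on at least one edge. Given the kinds, this reproduces exactly the joint law of $H_{t-1}$ and the classes. The rule runs the policy on this input, presents the given pair as a probe at time $t$, and returns $n_t$.

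Its risk is $\mathbb E\,P_t(n_t)+o(1)$. On the same event, $\mathcal D_{1-\delta}$ can be obtained from $H_{t-1}$ by discarding arrivals and thinning the neighbors of demands. Hence $\mathbb E\,P_t(n_t^*)\le r_N(1-\delta)+o(1)$, and (7) proves the theorem. ∎

## C Local policies

### C.1 Proof of Proposition 1

If the classes of one side are visible, the remaining classes are independent given $B_R$. So $\zeta_{r,R}=0$ for $R>r$.

In the second case, the classes given $B_R$ form a Markov chain down the tree. The factors $u_c$ and $u'_d$ can be absorbed into node weights. The transition from a parent of class $y$ to a child of class $z$ is then proportional to $\psi(y,z)m(z)$, for a probability vector $m$ that does not depend on $y$. It is therefore at least $(1-\gamma)m(z)$.

We may thus generate the classes below depth $r$ by letting each child, independently with probability $1-\gamma$, ignore its parent. The boundary classes can depend on $\sigma_{\le r}$ only if this never happens along some path from depth $r$ to depth $R$. Now $\zeta_{r,R}$ is the expected total variation distance between the conditional joint law of $(\sigma_{\le r},\sigma_R)$ and the product of its marginals. Therefore
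$$\zeta_{r,R}\le\gamma^{R-r}\,\mathbb E[\text{number of nodes at depth }R]=O\big(\gamma^{R-r}(a\sqrt\alpha)^R\big)\to0 .\qquad∎$$

### C.2 Proof of Theorem 3

We repeat the induction of Appendix A with local colors.

- The matching size of a local policy concentrates (Lemma 7).
- Local colors predict local tests (Lemma 8). This is the only use of boundary irrelevance.
- Slices of local colors are controlled by local tests (Lemma 9).

We use local convergence of sparse inhomogeneous random graphs [4; 11, Ch. 3]. For fixed $\theta$, $x$ and radius, the empirical distribution of balls in $G_{\lfloor xT\rfloor}$ converges in probability to that of the branching tree. Balls may be rooted on either side and marked with classes, groups and i.i.d. variables. By exchangeability, the rescaled arrival times become i.i.d. uniform marks. In particular, ball sizes are tight, and two random roots have disjoint balls with probability $1-o(1)$.

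**Lemma 7.** *For every local policy $\pi$, the ratio $M/N$ converges in probability to a constant $v(\pi,\theta)$. This constant depends only on the law of the visible tree at $x=1$, rooted at an offline node. It is continuous in $\theta$ on each $\Theta_j$.*

*Proof.* Consider the arrivals reachable from an offline node $n$ along paths with decreasing arrival times. Their coins and their balls of bounded radius determine whether $n$ is matched. The expected number of such paths with $l$ arrivals is at most
$$\binom TlN^{l-1}(a/N)^{2l-1}\le(\alpha a^2)^l/l!\,.$$
Outside an event of this probability, the status of $n$ is a function of a visible ball of bounded radius, marked with times and coins. Apply local convergence and let $l\to\infty$. The law of a ball of the tree is continuous in $\theta$ in total variation, and the error is uniform on $\Theta_j$. This gives continuity. ∎

Let $\omega_r(n)$ be the isomorphism type of the radius-$r$ ball around $n$ in the final graph $G_T$. It is marked with hidden classes, groups and stamps at resolution $r!$. Define
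$$\mathrm{dis}_r(u)=\frac1N\,\mathbb E\sum_\omega\Big|\sum_{n:\,\omega_r(n)=\omega}u(n)\Big| .$$
Larger $r$ gives a finer partition, so $\mathrm{dis}_r$ is nondecreasing in $r$.

**Lemma 8.** *Assume boundary irrelevance. Fix $r$, a finite set $\Omega$ of types and $\eta>0$. For large $N$, one local coloring $\eta$-predicts every test $W(n)=\mathbf 1\{\omega_r(n)=\omega\}$ with $\omega\in\Omega$.*

*Proof.* Fix such a test. Take $s=\lfloor yT\rfloor$ and $t=\lfloor xT\rfloor$ in the epoch, with $0<y<x<1$.

First condition on $\mathcal G_t$ and on all classes in $G_t$. The vectors $\xi_s$ and $\xi_t$ are determined by the radius-$(r+1)$ balls around $s$ and $t$ in $G_T$. Explore these balls, starting from the corresponding balls in $G_t$. Future arrivals attach in asymptotically independent Poisson numbers. Their other neighbors are uniform within each class and group, so by local convergence the $G_t$-balls of those neighbors follow the limiting law. The two explorations meet with probability $o(1)$.

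Thus, up to an expected total variation error $o(1)$, the vectors $\xi_s$ and $\xi_t$ are conditionally independent. The law of each is a fixed function of $x$ and of its own radius-$(r+1)$ ball in $G_t$, marked with classes, stamps and its list.

For $R>r+1$, average the resulting mean of $\xi_t(j)$ under the tree posterior $\mathrm{Law}(\sigma_{\le r+1}\mid B_R)$. Call the result $g_x(B_R,j)$, and set it to $0$ on balls that the tree cannot produce. Put
$$U_t=\xi_t(J_t)-g_{t/T}(B_R(t),J_t),$$
where $B_R(t)$ is the stamped visible ball around $t$ in $G_t$.

Next let $\mathcal O$ be generated by $\mathcal G_t$ and the classes of all nodes at distance at least $R$ from $t$ in $G_t$. By (1) and Bayes' formula, the law of the remaining classes given $\mathcal O$ is proportional to a product of prior weights, edge factors $a_{c,d}$ and non-edge factors. By the law of large numbers, the non-edge factors of a node converge to $\exp(-\text{mean degree of its class})$. These are exactly the weights of the tree posterior given $(B_R,\sigma_R)$.

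With probability $1-o(1)$, the classes near $s$ are $\mathcal O$-measurable. Conditioning first on all classes and then on $\mathcal O$, we obtain
$$\limsup_N|\mathbb E\,U_sU_t|\le\zeta_{r+1,R}(x),$$
uniformly over adapted actions. The reverse Fatou lemma gives
$$\limsup_N\ T^{-2}\,\mathbb E\Big(\sum_{t\in I}U_t\Big)^2\le2\int_0^1\zeta_{r+1,R}(x)\,dx .$$
The right side tends to $0$ as $R\to\infty$, by bounded convergence.

Fix a large $R$, and then $Q$ so that balls with more than $Q$ nodes are rare. On the finitely many remaining balls with stamps at resolution $r!$, the function $g_x$ is uniformly continuous in $x$. For a large multiple $\Lambda$ of $K\,r!$, it is therefore uniformly close to a function of the color. These choices can be made for all of $\Omega$ at once. ∎

**Lemma 9.** *Let $w$ be the slice of a local coloring, and let $\eta'>0$. For all large $r'$ and every random $u\in[-1,1]^N$,*
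$$\mathbb E|\langle w,u\rangle|/N\le\mathrm{dis}_{r'}(u)+\eta'+o(1).$$

*Proof.* Condition on the trajectory and on the indices $(\tau,\chi,i,v)$. Describe $w(n)$ by the fictitious arrival of Lemma 5, and replace $n$ by the root of a disjoint copy of its radius-$R$ ball in $G_{\tau-1}$. This changes the outcome only if another neighbor of the fictitious arrival lies within distance $2R$ of $n$. On average over $n$, that has probability $o(1)$.

The modified value depends on $n$ only through its class and this stamped ball. Suppose $r'\ge R$ and $\Lambda$ divides $r'!$. Then both are determined by $\tau$ and $\omega_{r'}(n)$, unless an arrival within distance $R$ of $n$ has the same stamp as $\tau$ at resolution $r'!$. Since $\tau$ is uniform in the epoch, this has probability at most $\eta'+o(1)$ for large $r'$.

So $w(n)$ agrees with $\tilde w(\omega_{r'}(n))$ up to mean error $\eta'+o(1)$, for a random function $\tilde w$ with values in $[0,1]$. Grouping the nodes by type gives the bound. ∎

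*Proof of Theorem 3.* For each $N$, fix the reference policy of Lemma 1. We claim that for all $k\le K$, $r$ and $\delta>0$, there is a table policy for the first $k$ epochs, with local colorings and block numbers independent of $N$, such that
$$\limsup_N\ \mathrm{dis}_r(u_k)\le\delta .$$

This is trivial for $k=0$. For the induction step, choose a finite set $\Omega$ of types covering all but an expected fraction $\delta/5$ of the nodes. Color epoch $k$ by Lemma 8, with $\eta=\delta/(10|\Omega|)$. The tables of Lemma 2 do not depend on the test. We may therefore sum (3) over $\omega\in\Omega$ and apply Lemma 9 with $r'\ge r$:
$$\mathrm{dis}_r(u_k)\le\frac{2\delta}5+\mathrm{dis}_{r'}(u_{k-1})+|\Omega|\,\Gamma\big(L^{-1/2}+\eta'+\mathrm{dis}_{r'}(u_{k-1})\big)+o(1).$$
Choose $L$ large and $\eta'$ small, which fixes $r'$. Then apply the induction hypothesis at radius $r'$ with a small enough tolerance. This proves the claim.

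Take $k=K$, $r=0$ and $\delta=\varepsilon/2$. The resulting table policy has expected size at least $\mathrm{OPT}-\varepsilon N-o(N)$. It chooses its tables adaptively, but there are only finitely many sequences of tables, and each defines a local policy. Run them all on the same graph with the same coins. The adaptive policy's matching is always one of theirs, and they all concentrate by Lemma 7. One of them, $\pi$, must therefore satisfy
$$v(\pi,\theta)\ge\limsup_N\mathrm{OPT}/N-\varepsilon .$$
Every local policy also satisfies $v(\pi,\theta)\le\liminf_N\mathrm{OPT}/N$. Hence $\mathrm{OPT}/N\to V(\theta)=\sup_\pi v(\pi,\theta)$. ∎

## D Proof of Theorem 4

We first show that early observations determine the values of local policies. Compactness then reduces the estimation to finitely many statistics.

Let $\mathcal T_x(\theta)$ be the law of the visible tree at time $x$, rooted at a uniform offline node.

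**Lemma 10.** *If $\mathcal T_x(\theta)=\mathcal T_x(\theta')$ for some $x>0$, then $v(\pi,\theta)=v(\pi,\theta')$ for every local policy $\pi$.*

*Proof.* For $y\le x$, keep each online node with probability $y/x$ and take the component of the root. This turns $\mathcal T_x$ into $\mathcal T_y$, so the two laws agree for all $y\le x$.

Summing over hidden classes shows that the probability of a given finite ball is a finite sum of terms $c\,y^me^{-\gamma y}$. It is thus analytic in $y$, and the laws also agree at $y=1$. Lemma 7 completes the proof. ∎

*Proof of Theorem 4.* Fix $j$. We claim that there are a finite list of visible balls and $\gamma_j>0$ with the following property. If two models of $\Theta_j$ give these balls probabilities within $\gamma_j$ at time $1/j$, then their values for each of $\pi_1,\dots,\pi_j$ differ by at most $1/j$.

Suppose not. The set $\Theta_j$ is a finite union of compact parameter sets, on which ball probabilities and values are continuous. Passing to a limit would give two models with the same $\mathcal T_{1/j}$ and different values, contradicting Lemma 10.

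Algorithm 2 uses this list, together with a finite net of $\Theta_j$ that approximates these probabilities within $\gamma_j/3$ in the supremum norm. It measures fit in the same norm. Suppose $\theta\in\Theta_j$. With high probability the observed frequencies are within $\gamma_j/3$ of their limits, and then $\hat\theta$ is within $\gamma_j$ of $\theta$ on the list. The selected policy then has value at least $\max_{i\le j}v(\pi_i,\theta)-2/j$.

All $j$ candidates concentrate simultaneously by Lemma 7, so it does not matter that the selection uses the same graph. Following the virtual run is feasible, since its free set is contained in the actual one. Doing so loses at most $T/j$ matches. Therefore
$$\limsup_N\frac{\mathrm{OPT}-\mathbb EM_j}{N}\le V(\theta)-\max_{i\le j}v(\pi_i,\theta)+\frac{2+\alpha}{j}.$$
The model $\theta$ lies in $\Theta_j$ for all large $j$, and the right side tends to $0$ by Theorem 3. ∎
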